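\documentclass[11pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Xh}{\widehat X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On semidefinite relaxations for smooth graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

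\begin{abstract}
Semidefinite programming (SDP) relaxations of the block model likelihood are well understood when the network has blocks. They are also used when it has none: Amini and Levina proposed their relaxation, SDP-1, for fitting network histograms to a smooth graphon. For assortative graphons and a growing number of blocks $K$, we find the exact asymptotic distortion of every solution of SDP-1, that is, the mean discrepancy between the nodes it groups together. The constant is the value of an extremal problem for nonnegative positive definite functions. Three consequences follow. First, the relaxation is never tight, and in every latent dimension its distortion is below that of the best partition by a constant factor, as long as $K$ is below a critical value. Second, sparse networks have a sharp transition at that value. Beyond it the SDP spends part of its trace on noise, and for translation invariant graphons the distortion freezes. Third, we solve the extremal problem in high dimension, where the gap for twice differentiable graphons tends to $\pi/e$. The same arguments give an analogue of Zador's quantization theorem for the $K$-means SDP, whose integrality gap on smooth data also tends to $\pi/e$.
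\end{abstract}

\section{Introduction}

Block models play two roles in network analysis. In community detection the blocks are assumed to exist, and the task is to find them. In nonparametric estimation they approximate a smooth mean function, the graphon, as bins approximate a density \cite{OW,GLZ}. The resulting network histogram requires a search over partitions of the $n$ nodes into $K$ groups of equal size, with $K$ growing.

For the first role, semidefinite relaxations come with a sharp theory. They recover planted partitions down to the information limit \cite{HWX,PW}, and their errors are controlled when exact recovery is impossible \cite{GV,FC}. Amini and Levina \cite{AL} proposed their relaxation, SDP-1, for the second role too. They reported that it gives clean histograms, and suggested that the doubly nonnegative cone acts as a regularizer. Their theorems, however, assume a block model. A smooth graphon has no planted solution, so there is no evident candidate around which to build a dual certificate.

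In this paper, we determine how SDP-1 behaves on such graphons. Its solution, divided by the block size, is a doubly stochastic matrix that assigns each node a set of weighted neighbors. We compute the limit of the mean discrepancy between a node and these neighbors, in every region of the latent space (Theorem~\ref{thm:main}). The limit involves a constant $\gamma_{d,\alpha}$ that depends only on the latent dimension $d$ and the smoothness $\alpha$. It is the least $\alpha$th moment of a positive definite probability density on $\R^d$ that equals one at the origin.

This constant is strictly smaller than the one for partitions, so SDP-1 does not return a histogram, however strong the signal (Theorem~\ref{thm:hist}). We show that $\gamma_{d,2}\sim d/\pi^2$ (Theorem~\ref{thm:gamma}), whereas partitions give $d/(\pi e)$. The limit also makes the suggested regularization precise. Resolving the latent space uses trace, and so does fitting noise. Once $K$ passes an explicit threshold, the SDP divides its trace between the two. For translation invariant graphons, asking for more blocks then leaves the distortion unchanged to first order (Corollary~\ref{cor:freeze}).

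Section~\ref{sec:model} introduces the model, and Section~\ref{sec:relax} the relaxation and the extremal problem. Section~\ref{sec:results} states the limit theorem, compares it with earlier work, and reduces its proof to four lemmas. Section~\ref{sec:fail} treats the failure of tightness and Section~\ref{sec:kmeans} the application to $K$-means. Section~\ref{sec:disc} lists what remains open. The longer proofs are in the appendices.

\medskip
\textbf{Notation.} We write $\ip{A,B}=\sum_{ij}A_{ij}B_{ij}$, $\|A\|$ for the operator norm, and $\one$ and $E_n$ for the all-ones vector and matrix. $\Nc_n$ is the cone of $n\times n$ matrices that are positive semidefinite (PSD) and entrywise nonnegative. The Fourier transform is $\hat k(\omega)=\int k(x)e^{-2\pi i x\cdot\omega}dx$. ``W.h.p.'' means with probability tending to one. Constants $C$ may depend on anything that is held fixed as $n\to\infty$.

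\section{The graphon model}\label{sec:model}

Let $\Omega$ be the cube $[0,1]^d$ or the flat torus $\R^d/\mathbb Z^d$, and let $\xi_1,\dots,\xi_n$ be independent uniform points of $\Omega$. The graphon $f:\Omega^2\to(0,\infty)$ is symmetric and continuous. Given $\xi$, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means $M_{ij}=\rho f(\xi_i,\xi_j)\le1$. Here $\rho$ may depend on $n$, and $D:=n\rho$ is the order of the degrees. The diagonal plays no role, so we set $A_{ii}=M_{ii}=\rho f(\xi_i,\xi_i)$. Let $\Delta:=A-M$.

The \emph{discrepancy} between two latent positions is
\[
c(x,x'):=\tfrac12\big[f(x,x)+f(x',x')\big]-f(x,x').
\]
We make two assumptions throughout.
\begin{itemize}
\item[(A1)] $c(x,x')>0$ for $x\neq x'$.
\item[(A2)] There are $\alpha\in(0,2]$ and a continuous field of invertible matrices $\Lambda(x)$ such that $c(x,x')/|\Lambda(x)(x-x')|^\alpha\to1$, uniformly as $|x-x'|\to0$.
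\end{itemize}
Condition (A1) follows from $f(x,x)>f(x,x')$, the graphon version of weak assortativity in \cite{AL}. If $f$ is $C^2$ and the mixed Hessian $\partial_x\partial_{x'}f$ is positive definite on the diagonal, then (A2) holds with $\alpha=2$ and $\Lambda^T\Lambda=\frac12\partial_x\partial_{x'}f$. Smaller $\alpha$ covers kernels such as $e^{-|x-x'|}$. By compactness, $c(x,x')\asymp|x-x'|^\alpha$. We set
\[
\nu:=\alpha/d,\qquad a(x):=|\det\Lambda(x)|^{\nu}.
\]

\section{Relaxing the network histogram}\label{sec:relax}

\subsection{The relaxation and its distortion}

Let $n=mK$, and let $\Xc$ be the set of cluster matrices of partitions into $K$ blocks of size $m$. The balanced planted partition likelihood is maximized by maximizing $\ip{A,X}$ over $\Xc$. Its relaxation in \cite{AL}, \textbf{SDP-1}, is
\begin{equation}\label{eq:sdp}
\max\ \ip{A,X}\quad\text{subject to}\quad X\in\Nc_n,\quad X\one=m\one,\quad X_{ii}=1\ \text{ for all } i.
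\end{equation}
Define the rescaled \emph{distortion}, the rescaled noise term, and their relative weight by
\[
\Rc(X):=\frac{K^\nu}{nm}\sum_{i,j}X_{ij}\,c(\xi_i,\xi_j),\qquad
\Wc(X):=\frac{\ip{\Delta,X}}{n\sqrt D},\qquad
\theta_n:=\frac{K^{1+\nu}}{\sqrt D}.
\]
A partition into blocks of diameter about $K^{-1/d}$ has $\Rc$ of order one. The row sum constraints give $\ip{M,X}=m\sum_iM_{ii}-\rho\sum_{ij}X_{ij}c(\xi_i,\xi_j)$. Hence \eqref{eq:sdp} is equivalent to minimizing
\begin{equation}\label{eq:obj}
\Rc(X)-\theta_n\Wc(X)
\end{equation}
over the same feasible set.

\subsection{Connection with a Fourier extremal problem}

Consider matrices of the form $X_{ij}=k(K^{1/d}(\xi_i-\xi_j))$. The constraints of SDP-1 then suggest the class $\Kc_d$ of continuous functions on $\R^d$ with $k\ge0$, $\hat k\ge0$ and $k(0)=\int k=1$. Let
\begin{equation}\label{eq:gamma}
\gamma=\gamma_{d,\alpha}:=\inf_{k\in\Kc_d}\int|z|^\alpha k(z)\,dz .
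\end{equation}
Every $k\in\Kc_d$ is bounded by one, so $\gamma>0$. By a linear change of variables, every nonzero continuous integrable $k$ with $k,\hat k\ge0$ satisfies
\begin{equation}\label{eq:scale}
\int|\Lambda z|^\alpha k(z)\,dz\ \ge\ \gamma\,|\det\Lambda|^\nu\Big(\int k\Big)^{1+\nu}k(0)^{-\nu}.
\end{equation}

\section{Limit results}\label{sec:results}

We keep $f$ fixed and assume
\begin{equation}\label{eq:regime}
K\to\infty,\qquad \theta_n\to\theta\in[0,\infty),\qquad\text{and, if $\theta>0$,}\quad \log^4n\ll D\le n^{1-\eps_0}
\end{equation}
for some $\eps_0>0$. When $\theta=0$, the degree may be anything from slowly growing to linear in $n$. In all cases $K=o(\sqrt D)$, so $m\gg\log n$.

For measurable $y:\Omega\to[0,\infty)$ and $t:\Omega\to(0,1]$, let
\[
(Sy)(x):=\int f(x,x')y(x')\,dx',\qquad \Gc(y):=2\int\sqrt{y\,Sy},\qquad
J(t):=\gamma\int a\,t^{-\nu}-\theta\,\Gc(1-t).
\]
One should think of $t(x)$ as the share of the diagonal near $x$ that is used to resolve the latent space. The rest is spent on noise, and earns $\Gc(1-t)$.

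\begin{thm}[Distortion of SDP-1]\label{thm:main}
Assume \eqref{eq:regime}. The functional $J$ has an a.e.\ unique minimizer $t_*$, and the minimum of \eqref{eq:obj} converges in probability to $J(t_*)$. For every continuous $\psi:\Omega\to\R$,
\begin{equation}\label{eq:main}
\frac{K^\nu}{nm}\sum_{i,j}\psi(\xi_i)\,\Xh_{ij}\,c(\xi_i,\xi_j)\ \longrightarrow\ \gamma_{d,\alpha}\int\psi\,a\,t_*^{-\nu}
\end{equation}
in probability, uniformly over all solutions $\Xh$ of SDP-1. Moreover, $t_*\equiv1$ if and only if
\[
\theta\le\theta_c:=\inf_{0\le y\le1,\ y\neq0}\frac{\nu\gamma\int a\,y}{\Gc(y)},\qquad\text{and}\quad 0<\theta_c<\infty .
\]
\end{thm}

Near $x$, the solution therefore has the distortion of a noiseless solution with $Kt_*(x)$ blocks. On the torus, if $f(x,x')$ depends only on $x-x'$, then $a$ is constant, and so is $t_*$ by uniqueness. Let $\sigma^2=\int f(0,x)\,dx$. Minimizing $\gamma at^{-\nu}+2\theta\sigma t$ over $(0,1]$ gives the following.

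\begin{cor}[Freezing]\label{cor:freeze}
For a translation invariant graphon on the torus, under \eqref{eq:regime},
\[
\frac1{nm}\sum_{i,j}\Xh_{ij}\,c(\xi_i,\xi_j)=\frac{\gamma a\,(1+o_P(1))}{\min\{K,K_*\}^{\nu}},\qquad
K_*:=\Big(\frac{\nu\gamma a\sqrt D}{2\sigma}\Big)^{1/(1+\nu)} .
\]
\end{cor}

For a $C^2$ graphon on the circle, $K_*\asymp D^{1/6}$. Running SDP-1 with any fixed larger multiple of $K_*$ gives the same distortion as running it with $K_*$.

Our second theorem evaluates the constant in high dimension. It is proved in Appendix~\ref{app:gamma}.

\begin{thm}\label{thm:gamma}
For every $\alpha\in(0,2]$, we have $\gamma_{d,\alpha}^{1/\alpha}=(1+o(1))\sqrt d/\pi$ as $d\to\infty$.
\end{thm}

\subsection{Comparison with other results}

The sharp analyses of SDP-1 that we know of all assume a planted partition. The closest is by Guo, Fang and Lu \cite{GFL}. For logarithmically many blocks, they show that the overlap with the truth jumps from one to zero when the signal falls below the spectral norm of the noise. The transition in Corollary~\ref{cor:freeze} has the same origin. It is continuous because a smooth graphon has structure at every scale. Outside the block model, Choi \cite{Choi} gives an oracle inequality for a different SDP, and Chen and Yang \cite{CY} recover well-separated manifolds. Neither determines the limiting behavior within a connected latent space.

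Tepper, Sengupta and Chklovskii \cite{TSC} observed that the $K$-means SDP returns overlapping local neighborhoods on manifold data. For equally spaced points on a circle, they reduced it to a linear program in the Fourier basis. Problem \eqref{eq:gamma} is a continuum version of that program. Our results show that it gives the exact limit without any symmetry. The localization to small cubes follows the proof of Zador's theorem \cite{Zador,GL}, and the witness for the noise adapts a random walk construction of Fan and Montanari \cite{FM}.

Problem \eqref{eq:gamma} also resembles the Cohn--Elkies bound for sphere packing \cite{CE}. The radius $\sqrt d/\pi$ was conjectured to govern that bound in \cite{ACHLT}, and this was proved in \cite{OAI}. From the latter work we take two ideas: the maximum principle for a Mellin transform in a strip, and the modification of the Gaussian by a multiplier built from hyperbolic cosines. Our problem differs in that $k$ and $\hat k$ must both be nonnegative everywhere. No result of \cite{OAI} is used.

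\subsection{Some general tools}

We use two known facts about the noise. First, by Grothendieck's inequality and the cut norm bound of \cite{GV}, if $D\to\infty$ then w.h.p.
\begin{equation}\label{eq:groth}
|\Wc(X)|\le C\quad\text{for all PSD $X$ with diagonal entries at most one.}
\end{equation}
The second combines the spectral bound of Brailovskaya and van Handel \cite{BvH}, which builds on \cite{BBvH}, with Lehner's formula \cite{Lehner}.

\begin{prop}\label{prop:free}
Let $W=W_0+\sum_eW_e$ be a symmetric $n\times n$ matrix, where $W_0$ is deterministic and the $W_e$ are independent, symmetric and centered, with $\|W_e\|\le R$. Let $s^2=\|\sum_e\E W_e^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $W$. With probability $1-O(1/n)$,
\begin{align*}
\lambda_{\max}(W)\le{}&\inf_{Z\succ0}\lambda_{\max}\Big(W_0+Z^{-1}+\sum_e\E W_eZW_e\Big)\\
&+C\big(v^{1/2}s^{1/2}\log^{3/4}n+v\log^{1/2}n+R^{1/3}s^{2/3}\log^{2/3}n+R\log n\big).
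\end{align*}
\end{prop}

Given $\xi$, the matrices $\pm\Delta/\sqrt D$ have $s=O(1)$, $v=O(n^{-1/2})$ and $R\le D^{-1/2}$. Let $z$ be a fixed piecewise continuous function, bounded away from $0$ and $\infty$. Take $Z=\diag(z(\xi_i))$ and $W_0=-\diag((1/z+Sz)(\xi_i))$. If $D\gg\log^4n$, we obtain w.h.p.
\begin{equation}\label{eq:dual}
\pm\Delta/\sqrt D\ \preceq\ \diag\big((1/z+Sz)(\xi_i)\big)+o(1)I .
\end{equation}
In particular, $\|\Delta\|\le C\sqrt D$.

Since $m\gg\log n$, w.h.p.\ every box in a grid of side $\asymp K^{-1/d}$ contains $1+o(1)$ times its expected number of nodes. By taking fine grids, we may therefore replace sums over nodes by integrals, uniformly over translates, for any fixed compactly supported Riemann integrable function of the positions rescaled by $K^{1/d}$. We do so without further comment.

\subsection{Proof of Theorem~\ref{thm:main}: dividing the trace}

Divide $\Omega$ into \emph{cubes} $Q$ of fixed side $\ell$. Divide each cube into equal \emph{cells} of side $(\delta+o(1))K^{-1/d}$. Given $X$, let $\kappa(x,x')$ be the average of $X_{ij}$ over all $\xi_i$ in the cell of $x$ and all $\xi_j$ in the cell of $x'$. Let $t_X$ be the step function equal on $Q$ to
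\[
t_Q:=\frac1{|Q|}\int_Q\kappa(x,x)\,dx .
\]
If $X$ is feasible, its entries lie in $[0,1]$, and so $0\le t_X\le1$. The first two lemmas bound both terms of \eqref{eq:obj} through $t_X$. The other two show that the bounds are attained. In all four, $\eps>0$ is arbitrary.

\begin{lem}\label{lem:Rlow}
Fix $C_0$. If $\ell$ and $\delta$ are small enough, then w.h.p.\ every $X\in\Nc_n$ with $X\one=m\one$ and $\Rc(X)\le C_0$ has $t_X>0$ and $\Rc(X)\ge\gamma\int a\,t_X^{-\nu}-\eps$.
\end{lem}

\begin{lem}\label{lem:Wup}
Let $\theta>0$. If $\ell$ is small enough, then for any fixed $\delta$, w.h.p.\ every feasible $X$ has $\Wc(X)\le\Gc(1-t_X)+\eps$.
\end{lem}

\begin{lem}\label{lem:Rup}
Let $t:\Omega\to(0,\infty)$ be continuous and let $\eps_n\to0$. There is $X^0\in\Nc_n$, with bounded entries and depending only on $\xi$, for which the following holds w.h.p. For all $r\in\R^n$ with $\max_i|r_i/m-1|\le\eps_n$, there is $X^1\in\Nc_n$ with $\tr X^1\le\eps n$ such that $X=X^0+X^1$ satisfies
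\[
X_{ii}\le t(\xi_i),\qquad\sum_{j\ne i}X_{ij}=r_i,\qquad\Rc(X)\le\gamma\int a\,t^{-\nu}+\eps .
\]
\end{lem}

\begin{lem}\label{lem:Wlow}
Let $\theta>0$ and let $y:\Omega\to(0,1)$ be continuous. W.h.p.\ there is $Y\in\Nc_n$ with
\[
Y_{ii}\le y(\xi_i),\qquad (Y\one)_i\le n/\sqrt D,\qquad \ip{E_n,Y}=o(n^2/\sqrt D),\qquad\Wc(Y)\ge\Gc(y)-\eps .
\]
\end{lem}

The lemmas are proved in Appendices~\ref{app:R} and~\ref{app:W}. Their proofs do not use the relation between $c$ and $f$, so they hold for any continuous symmetric $c$ satisfying (A1) and (A2) and vanishing on the diagonal. Lemmas~\ref{lem:Rlow} and~\ref{lem:Rup} need only $K\to\infty$ and $m\gg\log n$, and $m$ need not be an integer.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The limit problem.} The functional $\Gc$ is concave and homogeneous of degree one. Since $(t+t')/2\ge\sqrt{tt'}$,
\[
J(t)+J(t')-2J\Big(\frac{t+t'}2\Big)\ \ge\ \gamma\int a\,\big(t^{-\nu/2}-t'^{-\nu/2}\big)^2 .
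\]
Along any minimizing sequence, $t^{-\nu/2}$ is therefore Cauchy in $L^2$. As $\Gc$ is continuous under bounded a.e.\ convergence, a unique minimizer $t_*$ exists, and $t^{-\nu}\to t_*^{-\nu}$ in $L^1$ along every minimizing sequence. By truncation and approximation, $J(t_*)$ is also the infimum over continuous $t$ with values in $(0,1)$.

By convexity, $t_*\equiv1$ if and only if the directional derivative $\nu\gamma\int ay-\theta\Gc(y)$ is nonnegative for all $0\le y\le1$. This is the condition $\theta\le\theta_c$. Cauchy--Schwarz gives $\Gc(y)\le2\sqrt{\max f}\int y$, so $\theta_c>0$. Taking $y\equiv1$ shows that $\theta_c<\infty$.

\emph{The optimal value.} Apply Lemma~\ref{lem:Rup} with $t\equiv1$ and $r_i=m-1$, and raise the diagonal to one. Raising the diagonal changes neither $\Rc$ nor $\Wc$. We get a feasible matrix with $\Rc\le\gamma\int a+\eps$. By \eqref{eq:groth}, every solution then has $\Rc(\Xh)\le C_0$. If $\theta=0$, Lemma~\ref{lem:Rlow} and \eqref{eq:groth} show that the minimum of \eqref{eq:obj} tends to $\gamma\int a$.

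If $\theta>0$, Lemmas~\ref{lem:Rlow} and~\ref{lem:Wup} bound the minimum below by $J(t_{\Xh})-C\eps\ge J(t_*)-C\eps$. For the reverse bound, take a continuous $t:\Omega\to(0,1)$ with $J(t)\le J(t_*)+\eps$. Let $Y$ be given by Lemma~\ref{lem:Wlow} with $y=1-t$. Since $n/\sqrt D=o(m)$, we can apply Lemma~\ref{lem:Rup} with $r_i=m-1-\sum_{j\ne i}Y_{ij}$. The matrix $X^0+X^1+Y$ becomes feasible when its diagonal is raised to one. The remaining terms are small:
\[
\Rc(Y)\le\frac{CK^{1+\nu}}{n^2}\ip{E_n,Y}=o(1),\qquad \Wc(X^0)=O_P(n^{-1/2}),\qquad|\Wc(X^1)|\le\frac{\|\Delta\|\tr X^1}{n\sqrt D}\le C\eps .
\]
The middle bound is Chebyshev's inequality given $\xi$. So the minimum is at most $J(t_*)+C\eps$.

\emph{The distortion.} Let $\Rc_\psi(\Xh)$ be the left side of \eqref{eq:main}, and let $V_n(\eta)$ be the minimum of $\Rc+\eta\Rc_\psi-\theta_n\Wc$ over feasible matrices. This perturbation multiplies $c$ by $1+\eta(\psi(x)+\psi(x'))/2$, and hence $a$ by $1+\eta\psi$. For small $|\eta|$, the previous step gives
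\[
V_n(\eta)\to V(\eta):=\min_t\{J(t)+\eta I(t)\},\qquad I(t):=\gamma\int\psi\,a\,t^{-\nu}.
\]
The minimizers $t_\eta$ satisfy $\eta I(t_\eta)\le V(\eta)-V(0)\le\eta I(t_*)$. Since $\int t_\eta^{-\nu}$ is bounded, they form a minimizing family for $J$ as $\eta\to0$. Thus $I(t_\eta)\to I(t_*)$ and $V'(0)=I(t_*)$. For $\eta>0$, every solution satisfies
\[
\frac{V_n(\eta)-V_n(0)}\eta\le\Rc_\psi(\Xh)\le\frac{V_n(0)-V_n(-\eta)}\eta .
\]
Letting $n\to\infty$ and then $\eta\to0$ proves \eqref{eq:main}.
\end{proof}

\section{Failure of tightness and the integrality gap}\label{sec:fail}

We now compare SDP-1 with the best partition, chosen by an oracle who knows the latent positions. Let $\Rc_{\rm hist}:=\min_{X\in\Xc}\Rc(X)$. For a set $B\subset\R^d$ of unit volume, consider $\int_B\int_B|x-x'|^\alpha\,dx\,dx'$. Let $\beta=\beta_{d,\alpha}$ be its value for a ball, and $\bar\beta$ its infimum over Voronoi cells of lattices.

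\begin{thm}\label{thm:hist}
Assume \eqref{eq:regime}.
\begin{itemize}
\item[(a)] $\gamma<\beta$ for all $d$ and $\alpha$. As $d\to\infty$, both $\beta/\gamma$ and $\bar\beta/\gamma$ tend to $(\pi/e)^{\alpha/2}$.
\item[(b)] $\Rc_{\rm hist}\ge\beta\int a-o_P(1)$. If $d>\alpha$, then also $\Rc_{\rm hist}\le\bar\beta\int a+o_P(1)$.
\item[(c)] Every maximizer of $\ip{A,X}$ over $\Xc$ has distortion $\Rc_{\rm hist}+o_P(1)$. W.h.p.\ no cluster matrix solves SDP-1.
\item[(d)] If $\theta\le\theta_c$, there is $c_1>0$ such that w.h.p.\ $\sum_{ij}|\Xh_{ij}-X_{ij}|\ge c_1nm$ for every solution $\Xh$ and every $X$ in the convex hull of $\Xc$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:hist}. For $\theta\le\theta_c$ and $d>\alpha$, the ratio $\Rc_{\rm hist}/\Rc(\Xh)$ thus lies asymptotically between $\beta/\gamma$ and $\bar\beta/\gamma$. For $C^2$ graphons, both ends tend to $\pi/e\approx1.156$. Part (c) also shows that freezing comes from the relaxation. The unrelaxed estimator still matches the oracle when $\theta>\theta_c$.

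\begin{rem}
For the usual graphons on $[0,1]$, we have $\beta_{1,2}=1/6$. The autocorrelation of the Epanechnikov density on $[-3/5,3/5]$ lies in $\Kc_1$ and gives $\gamma_{1,2}\le18/125$. The gap is therefore at least $125/108$ already in one dimension.
\end{rem}

\section{Application to $K$-means}\label{sec:kmeans}

For data $x_1,\dots,x_n\in\R^d$, the relaxation of Peng and Wei \cite{PengWei} is
\[
V_{\rm SDP}:=\min\Big\{\frac1{2n}\sum_{i,j}Z_{ij}|x_i-x_j|^2:\ Z\in\Nc_n,\ Z\one=\one,\ \tr Z=K\Big\}.
\]
It bounds the optimal $K$-means cost per point from below. Suppose that the data are independent with density $\varphi$, the image of the uniform law on $[0,1]^d$ under a $C^1$ diffeomorphism $\Phi$. Zador's theorem \cite{Zador,GL} states that the population $K$-means cost is asymptotic to $q_d\|\varphi\|_{d/(d+2)}K^{-2/d}$, where $q_d\ge\beta_{d,2}/2$ and $q_d\sim d/(2\pi e)$.

\begin{thm}[Zador's theorem for the SDP]\label{thm:kmeans}
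If $K\to\infty$ and $n/K\gg\log n$, then in probability
\[
K^{2/d}\,V_{\rm SDP}\ \longrightarrow\ \tfrac12\gamma_{d,2}\,\|\varphi\|_{d/(d+2)} .
\]
If $K$ grows slowly enough, the ratio of the optimal $K$-means cost to $V_{\rm SDP}$ converges to $2q_d/\gamma_{d,2}$. This limit does not depend on $\varphi$, exceeds one for every $d$, and tends to $\pi/e$ as $d\to\infty$.
\end{thm}

\begin{proof}
Take $c(x,x')=|\Phi(x)-\Phi(x')|^2$ and $X=mZ$, so that the objective is $\frac12K^{-\nu}\Rc(X)$ and $\tr X=n$. Here $a=(\varphi\circ\Phi)^{-\nu}$. By H\"older's inequality, the minimum of $\int a\,t^{-\nu}$ subject to $\int t\le1$ is $(\int a^{1/(1+\nu)})^{1+\nu}=\|\varphi\|_{d/(d+2)}$, attained at a continuous $t^\circ\propto a^{1/(1+\nu)}$.

For the upper bound, let $t=(1-\eps)t^\circ$. W.h.p.\ there are bounded numbers $t_i\ge t(\xi_i)$ that sum to $n$. Apply Lemma~\ref{lem:Rup} with $r_i=m-t_i$, and raise the diagonal to $(t_i)$. For the lower bound, the average entry of a PSD block is at most its average diagonal entry. Hence $\int t_X\le1+o(1)$, and Lemma~\ref{lem:Rlow} applies. The statement about the ratio follows from consistency of the empirical $K$-means cost for fixed $K$ \cite{Pollard}, Zador's theorem, and Theorems~\ref{thm:gamma} and~\ref{thm:hist}(a).
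\end{proof}

\section{Discussion}\label{sec:disc}

On a smooth assortative graphon, SDP-1 produces a smoothing matrix and not a partition. Up to a sharp critical number of blocks, this matrix is more concentrated than any histogram. Past that number, the noise limits its resolution.

Several questions remain. We do not know $\gamma_{d,\alpha}$ exactly for any fixed $d$. Our results do not cover $\theta_n\to\infty$, or $\theta>0$ in dense networks. In the dense case, keeping the noise witness nonnegative is no longer negligible, and we expect a different gain functional. We have also not analyzed the rounding of $\Xh$ to a partition.

\appendix

\section{Proofs of Lemmas~\ref{lem:Rlow} and~\ref{lem:Rup}}\label{app:R}

Let $\Lambda_Q$ and $a_Q$ be the values of $\Lambda$ and $a$ at the center of $Q$. Fix a small $\eta>0$. Take $\ell$ so small that, within each cube, $c(x,x')$ and $|\Lambda_Q(x-x')|^\alpha$ agree up to a factor $1+\eta$, and so do $a$ and $a_Q$.

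\begin{proof}[Proof of Lemma~\ref{lem:Rlow}]
Average $\kappa$ along diagonals:
\[
k_Q(z):=\frac1{|Q|}\int 1_Q(x)\,1_Q(x+z)\,\kappa(x,x+z)\,dx .
\]
Since $X$ is PSD, $\kappa(x,x')=\sum_bu_b(x)u_b(x')$ for finitely many step functions $u_b$. So $k_Q$ is a sum of autocorrelations, and is continuous with $\hat k_Q\ge0$. Also $k_Q\ge0$ and $k_Q(0)=t_Q$.

The weights $X_{ij}/(nm)$ form a probability distribution on pairs, with uniform marginals. Since $\Rc(X)\le C_0$, Markov's inequality shows that pairs at distance more than $K^{-1/(2d)}$ have mass $o(1)$. Pairs with $\xi_i$ within that distance of the boundary of a cube also have mass $o(1)$. Therefore
\[
K\int k_Q=\frac{1+o(1)}{|Q|\,nm}\sum_{\xi_i,\xi_j\in Q}X_{ij}=1+o(1).
\]
In particular $t_Q>0$, and \eqref{eq:scale} gives
\[
K^{1+\nu}\sum_Q|Q|\int|\Lambda_Qz|^\alpha k_Q(z)\,dz\ \ge\ (1-o(1))\,\gamma\sum_Q|Q|\,a_Qt_Q^{-\nu}.
\]
Moving two points within their cells changes their difference by at most $C\delta K^{-1/d}$. Using $(u+v)^\alpha\le(1+\eta)u^\alpha+C_\eta v^\alpha$, the left side is at most $(1+\eta)^2\Rc(X)+C_\eta\delta^\alpha+o(1)$. All errors are uniform in $X$. Choose $\eta$, and then $\ell$ and $\delta$, small.
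\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Rup}]
There is a compactly supported $k\in\Kc_d$ with $\int|z|^\alpha k\le\gamma+\eta$. To see this, multiply a near minimizer by $\prod_j(1-|z_j|/R)_+$ with $R$ large, and dilate to restore the integral. In this proof let $t_Q=\min_Qt$, and set
\[
k_Q(z):=t_Q\,k(\lambda_Q\Lambda_Qz),\qquad \lambda_Q^d\,|\det\Lambda_Q|=Kt_Q .
\]
Then $\int k_Q=1/K$ and $K^{1+\nu}\int|\Lambda_Qz|^\alpha k_Q\le(\gamma+\eta)a_Qt_Q^{-\nu}$.

Choose a continuous $\chi:\Omega\to[0,1-\eta]$ that vanishes near the boundaries of the cubes, such that $g:=1-\chi^2$ has $\int g\le3\eta$. Put $X^0_{ij}=\chi(\xi_i)\chi(\xi_j)k_Q(\xi_i-\xi_j)$ if $\xi_i,\xi_j$ lie in the same cube $Q$, and $X^0_{ij}=0$ otherwise. Then $X^0\in\Nc_n$. Replacing sums by integrals, its row sums are $m(\chi(\xi_i)^2+o(1))$ uniformly in $i$, and
\[
\Rc(X^0)\le(1+\eta)(\gamma+\eta)\sum_Q|Q|\,a_Qt_Q^{-\nu}+o(1).
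\]

It remains to fill the deficits $g_i:=r_i-\sum_{j\ne i}X^0_{ij}$. As $g\ge\eta$, they satisfy $g_i=(1+o(1))\,m\,g(\xi_i)$. Let $t_0=\min t$, and divide $\Omega$ into equal cubical boxes of volume $(5+o(1))/(t_0K)$. In one box, let $G=\sum_ig_i$, which exceeds $4\max_ig_i$. For $s^2\ge G$ define
\[
v_i(s):=\tfrac12\big(s-\sqrt{s^2-4g_i}\big),\qquad\text{so that}\quad v_i(s-v_i)=g_i,\quad g_i/s\le v_i\le2g_i/s .
\]
By continuity, $\sum_iv_i(s)=s$ for some $s$ with $G\le s^2\le2G$. For this $s$, the matrix $vv^T$ has off-diagonal row sums exactly $g_i$. Since $g$ is uniformly continuous, its diagonal satisfies $v_i^2\le4g_i^2/G\le t_0\,g(\xi_i)$ for large $n$.

Let $X^1$ be block diagonal with these blocks. Then $X^0_{ii}+X^1_{ii}\le t(\xi_i)$. Both $\tr X^1/n$ and $\Rc(X^1)$ are at most $C\int g+o(1)$, where $C$ does not depend on $\eta$ or $\ell$. Taking $\eta$ and $\ell$ small completes the proof.
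\end{proof}

\section{Proofs of Lemmas~\ref{lem:Wup} and~\ref{lem:Wlow}}\label{app:W}

Expectations in this appendix are conditional on $\xi$.

\begin{proof}[Proof of Lemma~\ref{lem:Wup}]
Let $\Pi$ be the orthogonal projection of $\R^n$ onto vectors that are constant on cells, and let $X^\perp=(I-\Pi)X(I-\Pi)$. Both $X$ and $\Pi X$ are nonnegative with row sums $m$. Hence
\[
|\ip{\Delta,X-X^\perp}|=|2\ip{\Delta\Pi,X}-\ip{\Delta\Pi,\Pi X}|\le3m\sum_i\max_j|(\Delta\Pi)_{ij}| .
\]
Each maximum is over $O(K)$ averages of $\asymp m$ independent entries. By Bernstein's inequality, the right side has expectation $O(n\sqrt{D\log K/K}+n\log K)=o(n\sqrt D)$. So $\Wc(X)=\Wc(X^\perp)+o_P(1)$, uniformly in $X$.

The matrix $\Pi$ is block diagonal over cells. The trace of $X^\perp$ on a cell is therefore its number of nodes times $1-\kappa(x,x)$, for any $x$ in the cell. It follows that
\[
\sum_{\xi_i\in Q}X^\perp_{ii}=n|Q|(1-t_Q)+o(n).
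\]
Fix $\eta>0$, and let $y$ be $1-t_X$ rounded up to a positive multiple of $\eta$. Put $z=\sqrt{y/Sy}$ and $b=1/z+Sz$. The function $z$ is bounded above and below in terms of $\eta$ and $f$ only. For small $\ell$, uniform continuity of $f$ thus makes the oscillation of $b$ on each cube at most $\eta$. There are finitely many possible $y$, so \eqref{eq:dual} holds w.h.p.\ for all the corresponding $z$. Since $X^\perp$ is PSD and $S$ is symmetric,
\[
\Wc(X^\perp)\le\int b\,y+\eta+o(1),\qquad \int b\,y=\int\frac yz+\int z\,Sy=\Gc(y)\le\Gc(1-t_X)+C\sqrt\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Wlow}]
Write $y_i=y(\xi_i)$ and $s_i=(Sy)(\xi_i)$, and let $T_{ij}=\Delta_{ij}\sqrt{y_j/(Ds_i)}$. Since $\rho\to0$, we have $\sum_j\E T_{ij}^2=1+o(1)$ uniformly in $i$. For a self-avoiding path $P=(i_0,\dots,i_l)$, let $T_P=T_{i_0i_1}\cdots T_{i_{l-1}i_l}$, with $T_P=1$ if $l=0$. Fix an integer $L\ge2$ and define
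\[
B_{io}:=\sqrt{y_i/L}\sum_{P:\,i\to o,\ l<L}T_P,\qquad U:=BB^T .
\]
Then $U_{ij}$ is a sum over pairs of paths $(P,P')$ from $i$ and $j$ to a common endpoint. Each pair is a walk from $i$ to $j$. Its term is the product of $\Delta_e/\sqrt D$ along the walk, times a bounded positive coefficient.

\emph{A counting bound.} Consider a bounded number of walks of bounded length whose union is a connected graph. Let this graph have cycle rank $r$, and let $h$ of its vertices have prescribed labels. Let $\mu_e$ be the total multiplicity of edge $e$, and put $x=\sum_e(\mu_e-2)$. The expected product vanishes unless all $\mu_e\ge2$. In that case each edge contributes $O(\rho D^{-\mu_e/2})=O(n^{-1}D^{-(\mu_e-2)/2})$. Summing over the labels of the free vertices, each of the finitely many shapes contributes
\begin{equation}\label{eq:count}
O\big(n^{1-h-r}D^{-x/2}\big).
\end{equation}

\emph{The diagonal and the objective.} Distinct self-avoiding paths from $i$ have distinct edge sets, so their weights are orthogonal. This gives $\E U_{ii}=y_i+o(1)$. All moments of $\Delta_e$ are nonnegative for large $n$, because the edge probabilities are below $1/2$. We may thus bound $\E\ip{\Delta,U}$ below by keeping only the pairs in which one path is the edge $ij$ followed by the other path. This gives
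\[
\E\ip{\Delta,U}\ge2\Big(1-\frac1L-o(1)\Big)\sum_{i,j}\sqrt{y_iy_j}\,\E[\Delta_{ij}T_{ij}]
=\Big(1-\frac1L-o(1)\Big)\,n\sqrt D\,\Gc(y).
\]
Both $U_{ii}$ and $\sum_j\Delta_{ij}U_{ij}/\sqrt D$ are sums over closed walks from $i$. Two such walks are uncorrelated unless they share an edge and all $\mu_e\ge2$, and their covariance obeys the same counting bound. If their union is a tree, the shared edge has multiplicity at least four. So $r\ge1$ or $x\ge2$, and by \eqref{eq:count} both variances are $O(1/D)$. Hence
\begin{equation}\label{eq:U}
\sum_i|U_{ii}-y_i|=o_P(n),\qquad\Wc(U)\ge(1-1/L)\,\Gc(y)-o_P(1).
\end{equation}

\emph{Off-diagonal entries.} For $i\ne j$, let $O$ be the symmetric difference of the edge sets of $P$ and $P'$. Its vertices of odd degree are exactly $i$ and $j$. Split $U_{ij}=U'_{ij}+U''_{ij}$ according to whether $O=\{ij\}$ or $|O|\ge2$.

If $O=\{ij\}$, one path is the edge $ij$ followed by the other. By Bernstein's inequality, $\max_i\sum_jT_{ij}^2\le2$ w.h.p. On this event, $U'_{ij}$ equals $\Delta_{ij}/\sqrt D$ times a factor in $[0,C]$. So $U'_{ij}\ge-C\rho/\sqrt D$ and $\sum_{i\ne j}|U'_{ij}|=O_P(n\sqrt D)$.

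For even $p$, the expansion of $\E(U''_{ij})^p$ involves $p$ edge sets $O_1,\dots,O_p$. As vectors over $\mathbb F_2$ they lie in one coset of the cycle space, so they span a space of dimension at most $r+1$. Select a maximal independent subfamily, and then a maximal independent subfamily of the rest. Every edge of an unselected $O_s$ lies in a member of each of the two subfamilies. Hence $x\ge2(p-2r-2)_+$, and \eqref{eq:count} gives
\begin{equation}\label{eq:mom}
\E(U''_{ij})^p\le C\max_{r\ge0}\,n^{-1-r}D^{-(p-2r-2)_+}\le C\big(n^{-1}D^{2-p}+n^{-p/2}\big).
\end{equation}

\emph{Restoring nonnegativity.} Let $\tau=1/(\sqrt D\log D)$, and let $N$ have entries $N_{ij}=(|U''_{ij}|-\tau)_+$ and zero diagonal. Take an even $p\ge4$ with $p>2/\eps_0$. By \eqref{eq:mom},
\[
n\,\E N_{ij}\le n\tau^{1-p}\,\E(U''_{ij})^p\le C(\log D)^{p}\big(D^{(3-p)/2}+n\rho^{p/2}\big)\to0 .
\]
The matrix $2\tau E_n+N+\diag(N\one)$ is PSD, by diagonal dominance of the last two terms, and has trace $o_P(n)$. Add it to $U$ and call the result $\widetilde U$. Then $\widetilde U\in\Nc_n$ w.h.p. Since $\|\Delta\|\le C\sqrt D$, it still satisfies \eqref{eq:U}. Using \eqref{eq:mom} with $p=2$,
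\[
\ip{E_n,\widetilde U}=O_P\big(n\sqrt D+n^{3/2}+\tau n^2\big)=o_P(n^2/\sqrt D).
\]
Finally, set to zero every row and column $i$ for which $(1-1/L)\widetilde U_{ii}>y_i$ or $(\widetilde U\one)_i>n/\sqrt D$. There are $o_P(n)$ of these, and their total trace is $o_P(n)$. Writing $\widetilde U$ as a Gram matrix and applying Cauchy--Schwarz shows that $\Wc$ changes by $o_P(1)$. Multiply the result by $1-1/L$ to obtain $Y$, and take $L$ large.
\end{proof}

\section{Proof of Theorem~\ref{thm:gamma}}\label{app:gamma}

In this appendix, asymptotics are as $d\to\infty$, and $z=\sigma+i\tau$ is a complex variable.

\subsection{Mellin transforms}

Let $g_\lambda(x)=e^{-\pi\lambda|x|^2}$, so that $\hat g_\lambda=\lambda^{-d/2}g_{1/\lambda}$. For a nonnegative function or measure $\mu$, define
\[
M_0(z):=\int|x|^{-dz}g_1(x)\,dx=\pi^{dz/2}\,\frac{\Gamma(d(1-z)/2)}{\Gamma(d/2)},\qquad
F_\mu(z):=\frac1{M_0(z)}\int|x|^{-dz}\,d\mu,
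\]
and $\Theta_\mu(\lambda):=\int g_\lambda\,d\mu$. Wherever the integral defining $F_\mu$ converges in $0<\sigma<1$, Fubini's theorem gives
\begin{equation}\label{eq:mellin}
\int_0^\infty\Theta_\mu(\lambda)\,\lambda^{dz/2-1}d\lambda=\frac{\Gamma(dz/2)\,\Gamma(d(1-z)/2)}{\Gamma(d/2)}\,F_\mu(z).
\end{equation}
Taking the Fourier transform of $\mu$ replaces $\Theta_\mu(\lambda)$ by $\lambda^{-d/2}\Theta_\mu(1/\lambda)$. By \eqref{eq:mellin}, it replaces $F_\mu(z)$ by $F_\mu(1-z)$.

Define
\[
w(u):=\frac{e^{-u}}{u(1-e^{-2u/d})},\qquad
H(z):=\int_0^\infty w(u)\Big[1-\frac{\cosh(u(z-\frac12))}{\cosh(u/2)}\Big]du .
\]
The function $H$ is holomorphic for $-1<\sigma<2$, with $H(z)=H(1-z)$ and $H(0)=0$. Recall that $\int_0^\infty e^{-bu}(1-\cos\tau u)\,du/u=\frac12\log(1+\tau^2/b^2)$. Together with the product formula for $\Gamma$, this gives the first of the following identities, for $\sigma<1$. The second is immediate.
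\begin{align}
\log|M_0(z)|&=\log M_0(\sigma)-\int_0^\infty w(u)\,e^{\sigma u}(1-\cos\tau u)\,du,\label{eq:M0}\\
\operatorname{Re}H(z)&=H(\sigma)+\int_0^\infty w(u)\,\frac{\cosh(u(\sigma-\frac12))}{\cosh(u/2)}\,(1-\cos\tau u)\,du.\label{eq:H}
\end{align}
In particular, $|M_0e^H|=1$ on the line $\sigma=0$, and $\operatorname{Re}H\ge0$ for $0\le\sigma\le1$. Put
\[
\phi_d(z):=\tfrac z2\log d+\tfrac1d\big[\log M_0(z)+H(z)\big].
\]
For $0\le\sigma<1$, the ratio of hyperbolic cosines in \eqref{eq:H} is at most one. Also $e^{\sigma u}-1\ge\sigma u$ and $w(u)\ge de^{-u}/(2u^2)$. Adding \eqref{eq:M0} and \eqref{eq:H} therefore gives
\begin{equation}\label{eq:decay}
\operatorname{Re}\phi_d(z)\le\phi_d(\sigma)-\tfrac\sigma4\log(1+\tau^2),\qquad\text{and hence}\quad\phi_d''(\sigma)\ge\sigma/2 .
\end{equation}
By Stirling's formula and dominated convergence, $\phi_d$ converges locally uniformly in $|\sigma|<1$. We have $\phi_d(0)=0$ and
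\begin{equation}\label{eq:pi}
\phi_d'(0)\ \to\ \frac12\log(2\pi)+\frac12\int_0^\infty\frac{e^{-u}\tanh(u/2)}u\,du=\log\pi .
\end{equation}
Indeed, $e^{-u}\tanh(u/2)=\sum_{j\ge1}(-1)^{j-1}(e^{-ju}-e^{-(j+1)u})$. So the integral equals $\sum_j(-1)^{j-1}\log\frac{j+1}j$, which is $\log(\pi/2)$ by Wallis's product.

\subsection{Lower bound}

Let $k\in\Kc_d$. Then $\hat k\in\Kc_d$ too, and both are bounded probability densities. On $0\le\sigma\le\frac12$, the functions $F_k$ and $F_{\hat k}$ are continuous and grow at most exponentially in $|\tau|$. Since $F_k(z)=F_{\hat k}(1-z)$, the function $F_ke^{-H}$ has the same properties on $0\le\sigma\le1$, and it is holomorphic inside.

On the line $\sigma=0$ its modulus is $|\int|x|^{-id\tau}k|\le1$. On $\sigma=1$ the same bound holds, using $\hat k$. By the Phragm\'en--Lindel\"of principle, $|F_ke^{-H}|\le1$ in the whole strip. That is,
\[
\int\big(|x|/\sqrt d\big)^{-d\sigma}k(x)\,dx\le e^{d\phi_d(\sigma)},\qquad0<\sigma<1 .
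\]
Jensen's inequality gives $(\int|x|^\alpha k)^{1/\alpha}\ge\sqrt d\,e^{-\phi_d(\sigma)/\sigma}$. Letting $\sigma\to0$ and using \eqref{eq:pi}, we get $\gamma_{d,\alpha}^{1/\alpha}\ge(1-o(1))\sqrt d/\pi$.

\subsection{Upper bound}

By Jensen's inequality it is enough to treat $\alpha=2$. We invert the transform that would give equality above, make the result positive by mixing over dilations, and then regularize. Fix $\eps\in(0,\frac14)$ and let $d$ be large.

\emph{Step 1: inversion.} For $\sigma\in[\frac\eps2,1-\frac\eps2]$, let
\[
p(y):=\frac d{2\pi}\int_\R e^{d(\phi_d(z)+zy)}\,d\tau .
\]
By \eqref{eq:decay} and Cauchy's theorem, $p$ is real, does not depend on $\sigma$, and satisfies
\begin{equation}\label{eq:pbound}
|p(y)|\le d\,e^{d(\phi_d(\sigma)+\sigma y)} .
\end{equation}
Fourier inversion gives $\int p(y)e^{-dzy}dy=e^{d\phi_d(z)}$ for $\frac\eps2<\sigma<1-\frac\eps2$.

Now take $y=-\phi_d'(\sigma)$ and substitute $\tau=s/\sqrt d$. The integrand, divided by its value at $s=0$, is $e^{-\phi_d''(\sigma)s^2/2}+o(1)$ on bounded sets of $s$. By \eqref{eq:decay} it is dominated by $(1+\eps s^2/8)^{-1}$. Both statements are uniform in $\sigma$, and $\phi_d''(\sigma)$ is bounded above and away from zero. Hence, for large $d$,
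\[
p>0\quad\text{on}\quad I=[y_-,y_+]:=\big[-\phi_d'(1-\tfrac\eps2),\,-\phi_d'(\tfrac\eps2)\big].
\]
Next let $\sigma\in[\eps,1-\eps]$. Applying \eqref{eq:pbound} at $\eps/2$,
\[
\int_{y_+}^\infty|p(y)|e^{-d\sigma y}dy\le\frac2\eps\exp\Big(d\big[\phi_d(\tfrac\eps2)+(\sigma-\tfrac\eps2)\phi_d'(\tfrac\eps2)\big]\Big).
\]
By the strict convexity in \eqref{eq:decay}, this is $o(e^{d\phi_d(\sigma)})$. The integral over $y<y_-$ is bounded in the same way, using $1-\eps/2$. Thus
\begin{equation}\label{eq:tail}
\int_{\R\setminus I}|p(y)|e^{-d\sigma y}dy=o(1)\int_Ip(y)e^{-d\sigma y}dy,\qquad\sigma\in[\eps,1-\eps].
\end{equation}

\emph{Step 2: a positive self-dual measure.} Let $h(y)=\min\{e^{\eps dy},e^{(1-\eps)dy}\}$. As a function of $v$, $h(y-v)e^{\eps dv}$ is nonincreasing and $h(y-v)e^{(1-\eps)dv}$ is nondecreasing. Apply \eqref{eq:tail} with $\sigma=\eps$ to the right of $I$, and with $\sigma=1-\eps$ to the left. This gives, uniformly in $y\in\R$,
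\begin{equation}\label{eq:pos}
(p*h)(y)=(1+o(1))\int_Ip(v)\,h(y-v)\,dv>0 .
\end{equation}
Let $\mu$ be the rotation invariant positive measure on $\R^d\setminus\{0\}$ under which $y=\log(|x|/\sqrt d)$ has density $p*h$. For $\eps<\sigma<1-\eps$,
\[
F_\mu(z)=\frac{e^{H(z)}}d\Big(\frac1{z-\eps}+\frac1{1-\eps-z}\Big)=F_\mu(1-z).
\]
In particular $\int|x|^{-d/2}d\mu<\infty$, so $\mu$ is tempered. By \eqref{eq:mellin} and uniqueness of Mellin transforms, $\mu$ and $\hat\mu$ agree on every $g_\lambda$. These functions span a dense subspace of the radial Schwartz functions, because their $\lambda$-derivatives at $\lambda=1$ span the radial Hermite functions. Hence $\hat\mu=\mu$.

\emph{Step 3: regularization.} Take $\lambda=\pi\eps$ and $k:=(g_\lambda\mu)*\hat g_\lambda$. This function is continuous, integrable and nonnegative, and $\hat k=(\hat g_\lambda*\mu)\,g_\lambda\ge0$. Moreover,
\[
k(0)=\int g_\lambda\hat g_\lambda\,d\mu\le\int\hat g_\lambda\,d\mu=\int g_\lambda\,d\mu=\int k .
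\]
By \eqref{eq:scale}, $\gamma_{d,2}$ is at most the second moment of $k/\int k$. This moment equals $d\,\E e^{2y}+\eps d/2$, where the expectation is under the normalized measure $g_\lambda\mu$.

Let $y_0=-\log\pi$. By \eqref{eq:decay} and \eqref{eq:pi}, $y_0\ge y_+$ for large $d$. So \eqref{eq:pos} shows that on $[y_0,\infty)$ the density of $y$ is proportional to
\[
(1+o(1))\exp\big(\eps d\,(y-\pi^2e^{2y})\big).
\]
The exponent has slope at most $-\eps d$ there. Conditionally on $y\ge y_0$, the excess $y-y_0$ is thus dominated by an exponential variable of rate $\eps d$, up to a factor $1+o(1)$. Hence $\E e^{2y}\le(1+o(1))/\pi^2$, and $\limsup\gamma_{d,2}/d\le\pi^{-2}+\eps/2$. Since $\eps$ is arbitrary, the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:hist}}\label{app:hist}

\emph{Part (a).} Let $B$ be the centered ball of unit volume, and let $U(x)=\int_B|x-x'|^\alpha dx'$. This function has a strict minimum at the origin, so its variance $V$ on $B$ is positive. For small $\eta>0$, put $u=1_B\,(1-\eta(U-\beta))\ge0$ and $k=u*u$. Then $\int k=1$, $k(0)=1+\eta^2V$, and $\int|z|^\alpha k=\beta-2\eta V+O(\eta^2)$. So \eqref{eq:scale} gives $\gamma<\beta$.

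The radius $r_d$ of $B$ satisfies $r_d^2\sim d/(2\pi e)$. For independent uniform points of $B$, the ratio $|x-x'|^2/r_d^2$ is bounded and tends to $2$ in probability. Hence $\beta^{2/\alpha}\sim d/(\pi e)$. By Rogers \cite{Rogers}, there are lattices of unit covolume with covering radius $(1+o(1))r_d$. Two independent points of the Voronoi cell then have mean squared distance at most $(2+o(1))r_d^2$. Jensen's inequality gives $\bar\beta\le(1+o(1))\beta$, while Riesz's rearrangement inequality \cite{LL} gives $\bar\beta\ge\beta$. Theorem~\ref{thm:gamma} completes the proof.

\medskip
\emph{Part (b), lower bound.} Let $\Rc_T\le\Rc$ be the distortion with $K^\nu c$ replaced by $\min\{K^\nu c,T\}$, where $T$ is a large constant. We prove the bound for $\Rc_T$. Let $X\in\Xc$, and let $u_b(x)$ be the fraction of the nodes in the cell of $x$ that belong to block $b$. Then
\[
\kappa(x,x')=\sum_bu_b(x)u_b(x'),\qquad0\le u_b\le1,\qquad\sum_bu_b=1,\qquad K\int u_b=1+o(1).
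\]
Write $v=v_{b,Q}=K\int_Qu_b$. For pairs inside $Q$, we may replace the truncated cost by $\min\{K^\nu|\Lambda_Q(x-x')|^\alpha,T\}$. This changes it by at most $\eps$ when $\ell$ and $\delta$ are small. By Riesz's inequality and the bathtub principle \cite{LL}, its integral against $u_b(x)u_b(x')$ over $Q^2$ is at least the value for the indicator of a $\Lambda_Q$-ball of volume $v/K$. For large $T$, that value is $K^{-2}a_Q\beta v^{2+\nu}$. Pairs in different cubes cost $T$, apart from pairs near the boundaries, which have total mass $o(1)$. Therefore
\[
\Rc_T(X)\ge\frac1K\sum_{b,Q}\big[a_Q\beta v^{2+\nu}+Tv(1-v)\big]-\eps-o(1)\ \ge\ \beta\sum_Q|Q|\,a_Q-\eps-o(1).
\]
The last step uses $v^{1+\nu}\ge1-(1+\nu)(1-v)$, $T\ge(1+\nu)\beta\max a$, $v\le1+o(1)$ and $\sum_bv_{b,Q}=K|Q|$. The constant $T$ does not depend on $\eps$, so
\begin{equation}\label{eq:trunc}
\min_{X\in\Xc}\Rc_T(X)\ge\beta\int a-o_P(1).
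\end{equation}

\emph{Part (b), upper bound.} Take a Voronoi cell $B'$ that attains $\bar\beta$ to within $\eta$. Tile each cube $Q$ by translates of a dilate of $\Lambda_Q^{-1}B'$ with volume $(1+\eta)/K$. W.h.p.\ each tile inside $Q$ contains $(1+\eta+o(1))m$ nodes. Make $m$ of them a block. For small $\ell$, these blocks contribute at most $\bar\beta\int a+C\eta$ to $\Rc$.

At most $2\eta n$ nodes remain. Order them along a $(1/d)$-H\"older space-filling curve, and cut them into $K'\le2\eta K$ consecutive blocks. If these occupy parameter intervals of lengths $l_b$, their contribution is at most
\[
CK^{\nu-1}\sum_bl_b^\nu\le C(K'/K)^{1-\nu}\le C\eta^{1-\nu},
\]
because $\sum_bl_b\le1$ and $\nu<1$. Let $\eta\to0$.

\medskip
\emph{Part (c).} Bernstein's inequality and a union bound over at most $K^n$ partitions give
\[
\max_{X\in\Xc}|\ip{\Delta,X}|=O_P\big(n\sqrt{D\log K/K}+n\log K\big)=o_P(n\sqrt D).
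\]
So \eqref{eq:obj} equals $\Rc(X)+o_P(1)$ uniformly on $\Xc$, which is the first claim. By (b), its minimum on $\Xc$ is at least $\beta\int a-o_P(1)$. Its minimum over the feasible set of SDP-1 tends to $J(t_*)\le J(1)=\gamma\int a$, which is smaller.

\medskip
\emph{Part (d).} By linearity, \eqref{eq:trunc} extends to the convex hull of $\Xc$. Theorem~\ref{thm:main} gives $\Rc_T(\Xh)\le\gamma\int a+o_P(1)$. Hence
\[
\frac T{nm}\sum_{i,j}|\Xh_{ij}-X_{ij}|\ \ge\ \Rc_T(X)-\Rc_T(\Xh)\ \ge\ (\beta-\gamma)\int a-o_P(1).
\]
This completes the proof.\qed

\end{document}
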